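# RADM: Replay ADMM for Monotone Problems with Sampled Batches and No Stored Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus ADMM reaches residual $R/K$ in $K$ passes after Halpern acceleration, but it stores one multiplier per sub-batch and visits every sub-batch in every pass. Batch ADMM (BADM) avoids both costs by passing multipliers between batches, and its guarantee then contains a sampling error that does not vanish. We show that, for monotone problems, both costs can be avoided without this error. Our method, replay ADMM (RADM), lets each randomly drawn sub-batch rebuild its own multiplier from a short shared log. We assume maximal monotone operators, exactly solvable local sub-problems, and a primal–dual solution at distance $R$. For large $K$ and with high probability, RADM reaches residual $(1+o(1))R/K$ in $K$ rounds. It stores polylogarithmically many vectors and makes $\widetilde O(K\min\{K,\sqrt n\})$ visits to the $n\le\infty$ sub-batches. The leading constant is optimal among linear-span methods, even those with unlimited memory. The order $K^2$ of visits is optimal up to logarithms when data are accessible only by sampling. The logarithmic exponents are large, so the result is theoretical.

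## 1 Introduction

Many learning problems ask for a zero of an average of operators, one for each piece of data. Convex training is one example. Convex–concave adversarial training and monotone games are others, and there the operators are not gradients. A method for large data sets should use few sequential rounds, read few samples, and keep no state for individual samples. This paper asks whether one method can do all three.

### 1.1 Stochastic and gradient-based algorithms

The stochastic proximal point method [3] handles general monotone operators without per-sample state, but it relies on small steps. For convex Lipschitz minimization, Moreau smoothing with Nesterov acceleration gives $O(1/\varepsilon)$ rounds with a few stored vectors [4], [5]. That acceleration needs the operators to be gradients.

For single-valued operators, near-optimal methods are known in the stochastic [6] and finite-sum [7] settings, with bounds that depend on a smoothness constant. A general monotone operator can be smoothed, but its Lipschitz constant then has order $1/\varepsilon$. The resulting guarantee has order $1/\varepsilon^2$ rounds.

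### 1.2 ADMM-based algorithms

Consensus ADMM is a proximal point method [8], [9]. With Halpern acceleration it needs only $R/\varepsilon$ passes and no smoothness [10], [11], and this is optimal for fixed-point methods [12]. Its cost is a table of multipliers. Malitsky and Tam [14], extending Ryu [13], proved that a fixed-point splitting which evaluates each of $n$ resolvents once per iteration must carry $n-1$ vectors; see also [15]. The communication-accelerated method of [16] for variational inequalities likewise keeps a vector for each client.

Wang, Zhou and Li [1] proposed BADM, which splits the data into $B$ batches of $S$ sub-batches and reuses $S$ multipliers across batches. For smooth losses they bound the squared gradient norm by $O(\delta+1/K)$, and they describe the sampling error $\delta$ as unavoidable. The later method [2] keeps a multiplier for each data block and increases the penalty geometrically.

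### 1.3 Our contribution

We assume monotonicity, exact local solves and the existence of a primal–dual solution. We prove the following.

- **The full ADMM rate without the table.** RADM reaches residual $(1+o(1))R/K$ in $K$ rounds with high probability. Its memory is polylogarithmic in $K$ and independent of $n$. No smoothness or uniform bound on heterogeneity is needed.

- **Sampled batches without an error floor.** With at most $S$ sub-batches per iteration, residual $\varepsilon$ takes
$$O\Big(\frac R\varepsilon\Big)+\widetilde O\Big(\frac1S\min\Big\{\frac{R^2}{\varepsilon^2},\frac{\sqrt n\,R}{\varepsilon}\Big\}\Big)$$
iterations. The first bound in the minimum needs only independent draws, so no sub-batch has to be seen twice.

- **Matching lower bounds.** No linear-span method beats $R/(K+2)$ in $K$ rounds in the worst case. No method with sampling access alone beats order $R^2/\varepsilon^2$ draws.

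To our knowledge, no earlier method for general monotone operators reaches $O(1/\varepsilon)$ rounds with polylogarithmic memory, even when full passes are allowed. The results do not cover non-convex network training.

### 1.4 Organization

Section 2 presents the model, the algorithm and the convergence theorem. Section 3 compares RADM with other algorithms. Section 4 evaluates it against lower bounds, and Section 5 concludes. All proofs are in the appendix.

## 2 The RADM Algorithm

### 2.1 Notation

Sub-batches are indexed by $i$ in a countable set of size $n\le\infty$. They have weights $\alpha_i>0$ with $\sum_i\alpha_i=1$. A *family* $z=(z_i)$ has one vector of $\mathbb R^d$ for each sub-batch. Families with
$$\|z\|^2:=\sum_i\alpha_i\|z_i\|^2<\infty$$
form a Hilbert space $\mathcal Z$. We write $\bar z:=\sum_i\alpha_iz_i$ and identify a vector with the corresponding constant family. Operators are identified with their graphs. The symbol $\widetilde O$ hides powers of logarithms.

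### 2.2 Model description

Sub-batch $i$ defines an operator $A_i$ on $\mathbb R^d$, and we seek $x$ with $0\in\sum_i\alpha_iA_i(x)$. For convex losses and $A_i=\partial F_i$, this is the consensus model of [1]. We set the ADMM penalty $\sigma$ to one; the general case follows by replacing $A_i$ with $A_i/\sigma$.

A *pair* is $(p,q)\in\mathcal Z^2$ with $q_i\in A_i(p_i)$ for all $i$. In ADMM, $p_i$ is the local parameter and $-q_i$ is its multiplier. Accuracy is measured by the primal–dual residual
$$\operatorname{Res}(x;p,q):=\big(\|p-x\|^2+\|\bar q\|^2\big)^{1/2}.$$
If the $A_i$ are single-valued and $L_0$-Lipschitz, then $\|\sum_i\alpha_iA_i(x)\|\le(1+L_0)\operatorname{Res}$.

For $t>0$, let $\operatorname{Sol}_t(v)$ be the pair with $q+tp=v$. Its $i$-th component requires one *local solve*,
$$p_i=(tI+A_i)^{-1}v_i,$$
which is the ADMM sub-problem with penalty $t$. Put $N(v):=p-q$ for $(p,q)=\operatorname{Sol}_1(v)$.

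A *visit* to sub-batch $i$ is a sequence of local solves with $A_i$. A *round* is a collection of visits that do not use each other's results. Sub-batches can be drawn independently with probabilities $\alpha_i$. If $n<\infty$, we may also allow a full pass, which costs $n$ visits.

### 2.3 The algorithmic design

**The log.** RADM never stores a family. It stores a list of *entries*, each defining a pair $\operatorname{Sol}_t(v)$. Here $v$ is one stored vector plus a stored linear combination of the families defined by earlier entries. Any sub-batch can compute its own components of all these families by executing the list in order.

**Labels.** A *labelled pair* is $(p,q,\mu)$, where $\mu\in\mathbb R^d$ estimates $\bar p-\bar q$. Its *point*, *value* and *error* are
$$u:=q+\mu,\qquad g:=p-\mu,\qquad e:=\mu-(\bar p-\bar q).\tag{1}$$
The error is used only in the analysis.

**Three operations.**

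- $\operatorname{Mean}(X,\tau)$ uses one round to estimate $\bar X$ within $\tau\|X-\bar X\|$; see Lemma A.1.

- *Moving* a label $\mu$ from $v$ to $v'$ with precision $\tau$ returns $\mu+\operatorname{Mean}(N(v')-N(v),\tau)$. This turns a label for $\operatorname{Sol}_1(v)$ into one for $\operatorname{Sol}_1(v')$.

- $\operatorname{Fr}_t(c,\mu)$ is the pair $\operatorname{Sol}_t(c+(t-1)\mu)$ with the frozen label $\mu$. It satisfies $u+tg=c$. It adds one entry to the log and uses no round.

**Parameters.** Given a budget of $K$ rounds, set
$$\Lambda=\lceil\ln 2K\rceil,\quad \kappa=\frac1\Lambda,\quad \theta=\frac{\kappa^2}{16},\quad \beta=(1-4\kappa)^{-2},\quad r_0=(4\Lambda)^8,$$
$$D=\Big\lfloor\frac{\ln K}{\ln 2r_0}\Big\rfloor,\quad r=\Big\lfloor\frac{K^{1/D}}{1+2\kappa}\Big\rfloor,\quad m=\lceil\kappa r\rceil+1,\quad \eta=r^{-4},$$
$$\rho_k=\frac{k}{k+\beta},\qquad h_0=2-\kappa,\qquad h_j=\frac{r-1+\beta}{\beta}\,h_{j-1}.$$

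The procedure $\operatorname{Step}_j$ takes a centre $z$, a shift $b$, and a label $\mu_0$ for its *base* $\operatorname{Sol}_1(z-b)$. It returns an approximate proximal step of length $h_j$.

> **Algorithm 1: Replay ADMM (RADM)**
>
> Compute $\mu_0=\operatorname{Mean}(N(x^0),\eta/h_D)$ and $(p,q,\mu)=\operatorname{Step}_D(x^0,0,\mu_0)$. Return $x=\operatorname{Mean}(p,\kappa)$ and the log defining $(p,q)$.
>
> $\operatorname{Step}_0(z,b,\mu_0)$ returns its base with label $\mu_0$.
>
> $\operatorname{Step}_j(z,b,\mu_0)$, for $j\ge1$, sets $h=h_{j-1}$ and $H=h_j$ and does the following.
>
> **1. Anchored run.** Let $z_0=z$. For $k=1,\dots,r$:
> - Move $\mu_0$ from $z-b$ to $z_{k-1}-b$ with precision $\eta/h$.
> - With this label, call $\operatorname{Step}_{j-1}(z_{k-1},b,\cdot)$. Let the result have point $u_k$, value $g_k$ and label $\mu_k$.
> - Set $z_k^+=z_{k-1}-h(g_k+b)$ and $z_k=z+\rho_k(z_k^+-z)$.
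>
> **2. Replay.** Delete the entries created in phase 1 and keep $\mu_1,\dots,\mu_r$. Let $\hat z_0=z$. For $k=1,\dots,r$:
> - Let $\hat z_k^+$ be the point of $\operatorname{Fr}_h(\hat z_{k-1}-hb,\mu_k)$.
> - Set $\hat z_k=z+\rho_k(\hat z_k^+-z)$.
>
> **3. Polish.** Put $s_0=\hat z_r^+$, $\lambda=\theta H/(1+\theta)$ and $c=(s_0+\theta z)/(1+\theta)$. For $k=1,\dots,m$:
> - Set $b_k=b+(s_{k-1}-c)/\lambda$.
> - Move the label of the previous base to $s_{k-1}-b_k$ with precision $\eta/h$. For $k=1$, move $\mu_0$ from $z-b$.
> - With this label, call $\operatorname{Step}_{j-1}(s_{k-1},b_k,\cdot)$. Let the result $Q_k$ have point $u$ and value $g$.
> - Set $s_k=s_{k-1}-h\big(g+b+(u-c)/\lambda\big)$.
>
> **4. Output.** Delete the entries created in phase 3 and keep the label $\mu'$ of $Q_m$. Let $(p,q)$ be the pair of $\operatorname{Fr}_\lambda(c-\lambda b,\mu')$. Return it with a new label, obtained by moving $\mu_0$ from $z-b$ to $p+q$ with precision $\eta/(3H)$.

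Three properties drive the analysis.

- **Short descriptions.** Every call leaves at most $r+1$ entries, whatever its level. Replay replaces each recursive call by one local solve.

- **Almost no loss per level.** Phase 1 gains a factor close to $r$ in step length from $r$ calls. Phase 3 repairs the replay error with only about $\kappa r$ further calls.

- **No compounding of noise.** Within a call, only differences between nearby families are sampled. Phase 4 then discards the label errors accumulated at lower levels.

### 2.4 Convergence analysis

**Assumption 2.1.** Each $A_i$ is maximal monotone. There are $x^*\in\mathbb R^d$ and $y^*\in\mathcal Z$ with $y_i^*\in A_i(x^*)$ for all $i$ and $\overline{y^*}=0$.

Define
$$R^2:=\|x^0-x^*\|^2+\|y^*\|^2.$$
Heterogeneity enters only through $\|y^*\|$, which is measured at one solution. RADM does not need to know $R$.

The first result says that the quality of a step is the same at every level.

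**Lemma 2.1.** Let Assumption 2.1 hold, let $K$ exceed an absolute constant, and suppose that every call of Mean meets its accuracy. For $0\le j\le D$, let $e_0$ be the error of the labelled base of $\operatorname{Step}_j(z,b,\mu_0)$. Then its output satisfies
$$\|u-z+h_j(g+b)\|\le(1-\kappa)\|u-z\|,\tag{2}$$
$$h_j\|e-e_0\|\le\eta\|u-z\|.\tag{3}$$

**Theorem 2.1.** There are absolute constants $K_0$ and $C$ with the following property. Let Assumption 2.1 hold, $K\ge K_0$ and $\omega\in(0,1/2]$. RADM uses at most $K$ rounds and, with probability at least $1-\omega$, returns $x$ and a pair $(p,q)$ such that
$$\operatorname{Res}(x;p,q)\le\Big(1+\frac{C}{\log\log K}\Big)\frac RK .$$
Its other costs are as follows.

1. It makes at most $CK\min\{K,\sqrt n\}\log^{73}K\,\log(K/\omega)$ visits. If full passes are not allowed, the minimum is replaced by $K$.
2. Each visit has at most $C\log^{17}K$ local solves, all with penalty at least one.
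3. It stores $M\le C(\log^{17}K+\log(K/\omega))$ vectors of $\mathbb R^d$ and $O(M^2)$ scalars, including the workspace of a visit.

Splitting each round into iterations of at most $S$ visits gives the counterpart of the main theorem of [1].

**Corollary 2.1.** Let Assumption 2.1 hold and $0<\varepsilon\le R$. Take $K=\max\{K_0,\lceil2R/\varepsilon\rceil\}$. With probability at least $1-\omega$, RADM reaches residual $\varepsilon$ within
$$O\Big(\frac R\varepsilon\Big)+\widetilde O\Big(\frac1S\min\Big\{\frac{R^2}{\varepsilon^2},\frac{\sqrt n\,R}{\varepsilon}\Big\}\Big)$$
iterations of at most $S$ visits each. The second bound in the minimum uses full passes.

Thus any fixed $S$ gives arbitrarily small residuals. Larger batches give a linear speed-up, up to logarithms, until the rate of full-batch ADMM is reached.

## 3 Comparison with other algorithms

**BADM.** In [1], the multiplier of one sub-batch is handed to a different sub-batch, whose optimal multiplier is generally different. RADM hands over instructions instead, and each sub-batch applies them to its own operator. The two theorems have different scope. BADM uses one gradient per visit and allows smooth non-convex losses. RADM uses exact local solves and allows non-smooth, non-gradient monotone operators.

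**Full ADMM and minimal lifting.** The costs of reaching residual $\varepsilon$, as $R/\varepsilon\to\infty$, are:

| Method | Rounds | Visits | Stored vectors |
|---|---|---|---|
| Halpern-accelerated ADMM [10], [11] | $(1+o(1))R/\varepsilon$ | $O(nR/\varepsilon)$ | $O(n)$ |
| RADM | $(1+o(1))R/\varepsilon$ | $\widetilde O(\min\{R^2/\varepsilon^2,\sqrt nR/\varepsilon\})$ | polylogarithmic |

There is no conflict with [13]–[15]. Those theorems concern a fixed map on a fixed product space. RADM is non-stationary, solves several sub-problems per visit, and lets its memory grow slowly with the accuracy.

**Origin of the ingredients.** The operator behind (1) is Spingarn's partial inverse [8]. Inequality (2) is the relative-error criterion of Solodov and Svaiter [18]. Phase 1 is a Halpern iteration [10], [11] with a slightly stronger anchor. The comparison of implicit schemes by squared errors follows the idea of Kobayashi [19]. Moving labels is recursive variance reduction [20], and Mean is a median-of-means estimator [21]. Implicit storage of a large block of variables has been used for bilinear games in streaming algorithms [17]. The new part is the recursion that compresses the multipliers of arbitrary monotone operators while preserving (2) and (3).

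## 4 Evaluation of RADM

We evaluate RADM by lower bounds; no experiments are reported.

A *linear-span method* may make any number of local solves in a round, with any penalties. The input to a solve by sub-batch $i$ must lie in the span of three kinds of vectors: $x^0$, the outputs of earlier rounds, and the outputs of sub-batch $i$ in the current round. The pair it returns must be computable within these rounds. Memory is unlimited. Both parallel ADMM and RADM belong to this class.

**Theorem 4.1.**

(a) For every $K\ge1$ there is an instance satisfying Assumption 2.1, with $n=2$ and $d\le K+2$, on which every linear-span method has $\operatorname{Res}\ge R/(K+2)$ after $K$ rounds.

(b) Suppose a method learns about the weights only through independent draws. If it reaches $\operatorname{Res}\le\varepsilon\le1/8$ with probability at least $2/3$ on all instances with $R=1$, it needs $\Omega(\varepsilon^{-2})$ draws.

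Part (a) adapts the cyclic-shift construction of [12] so that extra local solves do not help. It shows that unlimited memory and full passes cannot improve the leading constant of Theorem 2.1. Part (b) is the standard bound for estimating a mean. The term $\sqrt nR/\varepsilon$ has the same order as the lower bound of [4] for the related problem of minimizing convex Lipschitz finite sums.

## 5 Conclusion

For monotone problems with exact local solves, ADMM needs neither a multiplier table nor full passes. Replaying a short log gives the asymptotically optimal number of rounds and a near-optimal number of samples together. The logarithmic exponents and the threshold $K_0$ are far too large for practical use. We do not know whether a bounded number of vectors can suffice, or whether the construction extends to non-monotone problems.

## Appendix A: Auxiliary results

We take $K_0$ so large that $\Lambda\ge64$ and $2^D\ge2r_0$. Then $2r_0\le K^{1/D}\le4r_0$, and hence
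$$r_0\le r\le4r_0,\qquad \frac r\beta\le\frac{h_j}{h_{j-1}}\le r,\qquad r\le h_j\le2r^j\le2K\quad(1\le j\le D).\tag{4}$$
Also $1<\beta<1.14$ and $\ln h_j\le\Lambda$.

### A.1 Labelled pairs

We use Minty's theorem [22]: a monotone operator $G$ is maximal if and only if $I+tG$ is onto for some $t>0$, and then it is onto for every $t>0$. Any two elements of a monotone set satisfy
$$\|u-u'\|^2+t^2\|g-g'\|^2\le\|(u+tg)-(u'+tg')\|^2.\tag{5}$$
Comparison with $(x^*,y^*)$ shows that $\operatorname{Sol}_t$ maps $\mathcal Z$ into $\mathcal Z^2$. Monotonicity also shows that $N$ is nonexpansive. Therefore moving a label from $v$ to $v'$ with precision $\tau$ changes its error by at most $\tau\|v'-v\|$.

Let $G_e$ be the set of all $(u,g)$ arising from labelled pairs with error $e$. We need four facts.

**(F1)** Each $G_e$ is maximal monotone. Indeed, expanding (1) for two labelled pairs with equal errors gives $\langle u-u',g-g'\rangle=\langle q-q',p-p'\rangle\ge0$. Moreover, $u+g=p+q$ ranges over all of $\mathcal Z$.

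**(F2)** For $\Delta\in\mathbb R^d$, we have $(u,g)\in G_e$ if and only if $(u+\Delta,g-\Delta)\in G_{e+\Delta}$. This is a change of label.

**(F3)** Two labelled pairs with the same label satisfy $\langle u-u',g-g'\rangle\ge0$ and $\|e-e'\|\le\|u-u'\|+\|g-g'\|$. This holds because $u-u'=q-q'$ and $g-g'=p-p'$.

**(F4)** The point $z^*:=x^*+y^*$ satisfies $(z^*,0)\in G_0$ and $\|x^0-z^*\|=R$. A labelled pair with error zero has $\|g\|^2=\|p-\bar p\|^2+\|\bar q\|^2$.

**Lemma A.1.** For $\tau\le1$, Mean$(X,\tau)$ can be implemented with failure probability at most $\omega/K$. It uses $O(\tau^{-2}\log(K/\omega))$ draws and $O(\log(K/\omega))$ stored vectors.

*Proof.* Let $\xi=\tau\|X-\bar X\|$. Form $\lceil4\ln(K/\omega)\rceil$ independent averages, each of $\lceil72/\tau^2\rceil$ draws. By Chebyshev's inequality, each is within $\xi/3$ of $\bar X$ with probability at least $7/8$. By Hoeffding's inequality, more than half are this close with probability at least $1-\omega/K$.

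Return the average around which the smallest ball contains more than half of the averages. That ball has radius at most $2\xi/3$ and contains an average within $\xi/3$ of $\bar X$. ∎

When a full pass is allowed and is cheaper, Mean uses it and is exact.

### A.2 One step and its replay

**Lemma A.2.** Suppose $\|u-z+hg\|\le(1-\kappa)\|u-z\|$, and let $z^+=z-hg$.

(i) For every $a\in\mathcal Z$,
$$\|z^+-a\|^2\le\|z-a\|^2-2h\langle g,u-a\rangle-\kappa\|u-z\|^2.$$

(ii) If $\langle g-\gamma,u-a\rangle\ge0$, then
$$\|z^+-a\|^2+\frac\kappa2\|u-z\|^2\le\|z-a-h\gamma\|^2+\frac2\kappa h^2\|\gamma\|^2.$$

(iii) If $(u,g)$ comes from a labelled pair with label $\mu$, and $\hat z^+$ is the point of $\operatorname{Fr}_h(\hat z,\mu)$, then
$$\|\hat z^+-z^+\|^2\le\|\hat z-z\|^2+\|u-z\|^2.$$

*Proof.* Part (i) follows from $\|z^+-u\|^2\le(1-\kappa)\|u-z\|^2$ and the identity
$$\|z^+-a\|^2=\|z-a\|^2-2h\langle g,u-a\rangle+\|z^+-u\|^2-\|z-u\|^2.$$

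For (ii), replace $g$ by $\gamma$ on the right of (i). Then use
$$\|z-a\|^2-2h\langle\gamma,u-a\rangle=\|z-a-h\gamma\|^2-h^2\|\gamma\|^2+2h\langle\gamma,z-u\rangle$$
and Young's inequality.

For (iii), let $E=\hat z-z$, $E^+=\hat z^+-z^+$ and $\zeta=z^+-u$. The frozen pair has value $\hat g=(\hat z-\hat z^+)/h$. Thus $h(\hat g-g)=E-E^+$ and $\hat z^+-u=E^++\zeta$. By (F3),
$$\begin{aligned}0&\le2\langle E^++\zeta,E-E^+\rangle\\&=\|E\|^2-\|E^+\|^2-\|E-E^+\|^2+2\langle\zeta,E-E^+\rangle\\&\le\|E\|^2-\|E^+\|^2+\|\zeta\|^2.\end{aligned}$$
Finally, $\|\zeta\|\le\|u-z\|$. ∎

Part (iii) does not require the label to be accurate.

### A.3 A reference sequence

**Lemma A.3.** Let $G$ be maximal monotone and $w_0=0$. Define
$$(a_k,\gamma_k)\in G,\qquad a_k+h\gamma_k=w_{k-1},\qquad w_k=\rho_ka_k.$$
Put $H=h(r-1+\beta)/\beta$ and $\varrho=\|a_r\|$. Then, for $1\le k\le r$,
$$\|a_r+H\gamma_r\|\le(1-4\kappa)\varrho,\qquad kh\|\gamma_k\|\le\frac{2\varrho}{\sqrt\kappa},\qquad\|a_k\|\le\frac{2\varrho}\kappa.$$

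*Proof.* Let
$$\epsilon_k=\rho_k-\rho_{k-1}=\frac{\beta}{(k+\beta)(k+\beta-1)}.$$
We first show by induction that $\|w_k-w_{k-1}\|^2\le\epsilon_k\rho_k\|a_k\|^2$. This is an equality for $k=1$. For $k\ge2$, use the identity
$$\|w_k-w_{k-1}\|^2=\rho_k\rho_{k-1}\|a_k-a_{k-1}\|^2+\epsilon_k\big(\rho_k\|a_k\|^2-\rho_{k-1}\|a_{k-1}\|^2\big).$$
By (5), $\|a_k-a_{k-1}\|\le\|w_{k-1}-w_{k-2}\|$. The induction closes because
$$\frac{\rho_k\rho_{k-1}\epsilon_{k-1}}{\epsilon_k}=\frac{k(k-1)}{(k+\beta-1)(k+\beta-2)}\le1.$$

It follows that $(k+\beta)\|a_{k+1}-a_k\|\le\sqrt\beta\|a_k\|$. The triangle inequality and $\beta\ge\sqrt\beta$ then give $k\|a_{k+1}-a_k\|\le\sqrt\beta\|a_{k+1}\|$.

With $H_k=h(k-1+\beta)/\beta$, we have $a_1+H_1\gamma_1=0$ and
$$a_{k+1}+H_{k+1}\gamma_{k+1}=\frac k\beta(a_k-a_{k+1}).$$
Hence $\|a_k+H_k\gamma_k\|\le(1-4\kappa)\|a_k\|$ for every $k$. The case $k=r$ is the first claim.

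In particular, $\langle\gamma_r,a_r\rangle\le0$ and $H_k\|\gamma_r\|\le2\varrho$ for $k\le r$. Squaring the bound for $k$, and using monotonicity between indices $k$ and $r$, gives
$$H_k^2\|\gamma_k\|^2+4\kappa\|a_k\|^2\le-2H_k\langle\gamma_k,a_k\rangle\le2H_k\|\gamma_k\|\varrho+4\varrho\|a_k\|.$$
Equivalently,
$$(H_k\|\gamma_k\|-\varrho)^2+4\kappa\|a_k\|^2\le\varrho^2+4\varrho\|a_k\|.$$
This yields $\|a_k\|\le2\varrho/\kappa$ and $H_k\|\gamma_k\|\le(1+\sqrt{1+1/\kappa})\varrho$. The second claim follows from $kh\le\beta H_k$ and $\kappa\le1/64$. ∎

## Appendix B: Proof of Lemma 2.1

For $j=0$, we have $e=e_0$ and $u+g+b=z$. Thus the left side of (2) equals $(h_0-1)\|u-z\|=(1-\kappa)\|u-z\|$.

Let $j\ge1$ and assume the lemma for $j-1$. Replace every point $u$ by $u-z$ and every value $g$ by $g+b$. This preserves (F1)–(F3), the replay argument and the bound for moving labels. We may therefore assume $z=b=0$.

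Apply Lemma A.3 to $G_{e_0}$, and let $a_k,\gamma_k,w_k,\varrho$ be as there.

### Step 1: The replay ends near $a_r$

Define
$$\varsigma=\max_{k\le r}\big(\|z_{k-1}\|+\|u_k-z_{k-1}\|\big),\qquad\Gamma=4\kappa^{-3/2}\varrho.$$
Let the $k$-th output of phase 1 have error $e_0+\Delta_k$. The move and (3) give $h\|\Delta_k\|\le\eta\varsigma$.

By (F2), $(a',\gamma')=(a_k+\Delta_k,\gamma_k-\Delta_k)$ lies in $G_{e_0+\Delta_k}$, as does $(u_k,g_k)$. Also $a'+h\gamma'=w_{k-1}-(h-1)\Delta_k$. Adding Lemma A.2(iii) to $2/\kappa$ times Lemma A.2(ii) gives
$$\|\hat z_k^+-z_k^+\|^2+\frac2\kappa\|z_k^+-a'\|^2\le\|\hat z_{k-1}-z_{k-1}\|^2+\frac2\kappa\|z_{k-1}-a'-h\gamma'\|^2+\frac{4h^2}{\kappa^2}\|\gamma'\|^2.$$

Put $\phi_0=0$ and
$$\phi_k=\Big(\|\hat z_k^+-z_k^+\|^2+\frac2\kappa\|z_k^+-a_k\|^2\Big)^{1/2}.$$
Anchoring multiplies both differences by $\rho_k$. Take square roots in the preceding inequality and remove $\Delta_k$ by the triangle inequality. Since $2h\|\gamma_k\|/\kappa\le\Gamma/k$, we obtain
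$$\phi_k\le\Big(\rho_{k-1}^2\phi_{k-1}^2+\frac{\Gamma^2}{k^2}\Big)^{1/2}+\frac{3\eta\varsigma}\kappa.$$
Because $k\rho_{k-1}\le k-1$, induction gives $k\phi_k\le\sqrt k\,\Gamma+3k^2\eta\varsigma/\kappa$. Hence
$$\phi_k\le\frac\Gamma{\sqrt k}+\frac{3r\eta\varsigma}\kappa.\tag{6}$$

It remains to bound $\varsigma$. Lemma A.3 gives $\|z_{k-1}\|\le\Gamma/2+\phi_{k-1}$. Lemma A.2(ii), with the same $(a',\gamma')$, gives
$$\|u_k-z_{k-1}\|\le\phi_{k-1}+\Gamma+\frac{3\eta\varsigma}\kappa.$$
With (6), these imply $\varsigma\le\frac72\Gamma+9r\eta\varsigma/\kappa$. Since $\eta=r^{-4}$, we get $\varsigma\le7\Gamma$ and then $\phi_r\le2\Gamma/\sqrt r$. Using $r\ge(4/\kappa)^8$, we conclude that
$$\|s_0-a_r\|\le\sqrt2\,\phi_r\le12\kappa^{-3/2}r^{-1/2}\varrho\le\theta\sqrt\kappa\,\varrho.\tag{7}$$

### Step 2: The target of the polish is a good step

Let $(u^*,g^*)\in G_{e_0}$ satisfy $u^*+\lambda g^*=c$. Put
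$$f^*=u^*+Hg^*,\qquad f=a_r+H\gamma_r,\qquad f'=\frac{s_0-a_r}\theta.$$
The definitions of $c$ and $\lambda$ give $\theta f^*=s_0-u^*$, so $u^*-a_r=\theta(f'-f^*)$. Monotonicity gives $\langle f^*-f,u^*-a_r\rangle\ge0$, that is, $\langle f^*-f,f^*-f'\rangle\le0$.

Now use the identity
$$\|f^*\|^2=\|f\|^2+\|f'\|^2+2\langle f^*-f,f^*-f'\rangle-\|f^*-f-f'\|^2.$$
By Lemma A.3 and (7), $\|f^*\|^2\le((1-4\kappa)^2+\kappa)\varrho^2\le(1-3\kappa)^2\varrho^2$. Therefore
$$\|u^*+Hg^*\|\le(1-3\kappa)\varrho,\qquad\|u^*-a_r\|\le2\theta\varrho,\qquad\|s_0-u^*\|\le\theta\varrho.\tag{8}$$

### Step 3: The polish converges although the labels drift

Put $\nu=h/\lambda$. By (4),
$$\frac1r\le\frac1{\theta r}\le\nu\le\frac2{\theta r}\le\frac\kappa8.$$
In particular, $\lambda\ge1$.

For each $e$, let $U(e)$ be the point of $G_e$ that satisfies $u+\lambda g=c$. By (F2) and (5),
$$\|U(e)-U(e')\|\le\lambda\|e-e'\|.\tag{9}$$

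Let $Q_k$ have point $u$, value $g$ and error $e_k$. Put
$$g'=g+\frac{u-c}\lambda,\qquad\ell_k=\|u-s_{k-1}\|,\qquad\chi_k=\|s_{k-1}-U(e_k)\|.$$
By (2) for the recursive call,
$$\|u-s_{k-1}+hg'\|\le(1-\kappa+\nu)\ell_k\le(1-\kappa/2)\ell_k.$$
Thus $\|s_k-s_{k-1}\|=h\|g'\|\le2\ell_k$.

Monotonicity of $G_{e_k}$ gives $\langle g',u-U(e_k)\rangle\ge\|u-U(e_k)\|^2/\lambda$. Apply Lemma A.2(i) with $\kappa/2$ in place of $\kappa$, and use $\chi_k^2\le2\|u-U(e_k)\|^2+2\ell_k^2$. This yields
$$\|s_k-U(e_k)\|^2\le(1-\nu)\chi_k^2-\frac\kappa4\ell_k^2.$$
Consequently,
$$\ell_k\le\frac{2\chi_k}{\sqrt\kappa},\qquad\|s_k-U(e_k)\|\le\Big(1-\frac\nu2\Big)\chi_k.\tag{10}$$

The base of the $k$-th call has input $(1-1/\lambda)s_{k-1}+c/\lambda$. The first of these inputs has norm at most $\|s_0\|\le2\varrho$. Consecutive inputs differ by at most $2\ell_k$. The moves and (3) therefore give
$$h\|e_1-e_0\|\le\eta(2\varrho+\ell_1),\qquad h\|e_{k+1}-e_k\|\le\eta(3\ell_k+\ell_{k+1}).\tag{11}$$

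Since $\eta=r^{-4}$, we have $2\eta/(\nu\sqrt\kappa)\le\nu/16$. Combining (9)–(11) gives
$$\chi_{k+1}\le\Big(1-\frac\nu2\Big)\chi_k+\frac\nu{16}(3\chi_k+\chi_{k+1}),$$
and hence $\chi_{k+1}\le(1-\nu/4)\chi_k$. In the same way, (8) gives
$$\chi_1\le\theta\varrho+\frac{2\eta\varrho}\nu+\frac{\nu\chi_1}{16},$$
so $\chi_1\le\varrho$.

Summing (11) and using $H\le rh$, we obtain
$$\|e_m-e_0\|\le\frac\eta h\Big(2+\frac{8m}{\sqrt\kappa}\Big)\varrho\le\frac{\eta r^3\varrho}H=\frac\varrho{rH}.\tag{12}$$
Moreover, $\nu(m-1)\ge\kappa/\theta=16\Lambda\ge16\ln H$. Since $H\ge r$, the point and value of $Q_m$ satisfy
$$\|u+\lambda g-c\|\le\frac{2\ell_m}\nu\le\frac{4r}{\sqrt\kappa}H^{-4}\varrho\le\frac\varrho{2rH}.\tag{13}$$

### Step 4: The output satisfies (2) and (3)

The frozen pair in phase 4 has the same label as $Q_m$. By (F3), (5) and (13), their errors differ by at most $\varrho/(rH)$. With (12), the frozen pair has error $e_0+\Delta$, where $\|\Delta\|\le2\varrho/(rH)$.

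Relabel it, for the analysis only, to have error $e_0$. This gives $(u^\circ,g^\circ)\in G_{e_0}$ with $u^\circ+\lambda g^\circ=c+(\lambda-1)\Delta$. By (5),
$$\|u^\circ-u^*\|\le\lambda\|\Delta\|,\qquad\|g^\circ-g^*\|\le\|\Delta\|.$$
Together with (8), this gives $\|u^\circ+g^\circ\|\le2\varrho$.

The last move produces an error $e_0+\Delta'$ with
$$\|\Delta'\|\le\frac{2\eta\varrho}{3H}.$$
The output is $(u,g)=(u^\circ+\Delta',g^\circ-\Delta')$. Thus $\|u-u^*\|\le3\varrho/r$ and $H\|g-g^*\|\le3\varrho/r$. By (8),
$$\|u+Hg\|\le\Big(1-3\kappa+\frac6r\Big)\varrho\le(1-\kappa)^2\varrho,\qquad\|u\|\ge\Big(1-2\theta-\frac3r\Big)\varrho\ge(1-\kappa)\varrho.$$
These two bounds prove (2). The second one and the bound on $\Delta'$ prove (3). ∎

## Appendix C: Proofs of Theorem 2.1 and Corollary 2.1

**Rounds.** Let $C_j$ count the rounds of $\operatorname{Step}_j$. Then $C_0=0$ and
$$C_j=(r+m)(C_{j-1}+1)+1,$$
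so $C_j+1\le(r+m+2)^j$. The total is
$$C_D+2\le(r+m+2)^D+1\le((1+2\kappa)r)^D\le K.$$
Each round is one call of Mean with fresh draws. By Lemma A.1 and a union bound, all calls meet their accuracy with probability at least $1-\omega$. We work on this event.

**Accuracy.** Put $H=h_D$. Since $N(z^*)=x^*-y^*$ and $N$ is nonexpansive,
$$\|N(x^0)-\overline{N(x^0)}\|\le\|N(x^0)-x^*\|\le2R.$$
The initial error is therefore at most $2\eta R/H$.

Let $(u,g,e)$ describe the output of $\operatorname{Step}_D$, and put $\ell=\|u-x^0\|$. Lemma 2.1 gives
$$H\|e\|\le\eta(2R+\ell),\qquad H\|g\|\le2\ell,\qquad H^2\|g\|^2+\kappa\ell^2\le2H\langle g,x^0-u\rangle.$$
Both $(u-e,g+e)$ and $(z^*,0)$ lie in $G_0$. Hence
$$\langle g,u-z^*\rangle\ge-\|e\|(\|g\|+\|u-z^*\|)\ge-\|e\|(3\ell+R).$$
It follows that
$$H^2\|g\|^2+\kappa\ell^2\le2H\|g\|R+2\eta(2R+\ell)(3\ell+R)\le2H\|g\|R+\frac\kappa2(\ell^2+R^2).$$
Thus $(H\|g\|-R)^2+\kappa\ell^2/2\le(1+\kappa/2)R^2$. This gives $H\|g\|\le(2+\kappa/4)R$ and $\ell\le2R/\sqrt\kappa$, and therefore $\|g+e\|\le(2+\kappa)R/H$.

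The last call of Mean gives $\|p-x\|^2\le(1+\kappa^2)\|p-\bar p\|^2$. By (F4),
$$\operatorname{Res}(x;p,q)\le(1+\kappa)(2+\kappa)\frac RH.$$
Finally, $r\ge(1-3\kappa)K^{1/D}$ and $1/\beta\ge1-8\kappa$. Hence
$$H\ge(2-\kappa)(r/\beta)^D\ge(2-\kappa)(1-11\kappa D)K.$$
Since $\kappa D\le1/\ln(2r_0)=O(1/\log\log K)$, the residual bound follows.

**Visits.** There are at most $(r+m)^{D-j}\le2K/h_j$ calls at level $j\ge1$. Apart from its recursive calls, each makes at most $2r$ estimates, with precision parameter at least $\eta/(3h_j)$. One such estimate costs at most
$$\min\big\{n,\ O(\eta^{-2}h_j^2\log(K/\omega))\big\}=O\big(\eta^{-2}h_j\min\{\sqrt n,K\}\log(K/\omega)\big)$$
visits. The two estimates outside $\operatorname{Step}_D$ obey the same bound with $j=D$. The total is
$$O\big(Dr\eta^{-2}K\min\{\sqrt n,K\}\log(K/\omega)\big),$$
and $Dr\eta^{-2}=Dr^9=O(\log^{73}K)$. Without full passes, the same calculation applies with $n=\infty$.

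**Memory and local solves.** The entries of phases 2 and 4 refer only to $z$, $b$, stored labels and each other. The deletions are therefore valid, and a completed call leaves at most $r+1$ entries.

An active call holds at most $(r+1)^2$ entries of its own. It also holds $O(r)$ labels and a bounded number of other families, each represented by one vector and a list of coefficients. At most $D+1$ calls are active. Hence the log has length
$$L=O(Dr^2)=O(\log^{17}K)$$
and uses $O(L^2)$ scalars.

A visit executes the log and at most two further solves, with $O(L)$ working vectors. The penalties are $1$, $h$ and $\lambda$, all at least one. Visits can be accumulated into the running averages of Lemma A.1. This proves Theorem 2.1. ∎

For Corollary 2.1, enlarge $K_0$ so that $C/\log\log K_0\le1$. A round with $V$ visits takes at most $1+V/S$ iterations. Summing over rounds proves the claim. ∎

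## Appendix D: Proof of Theorem 4.1

**(a)** Let $d\in\{K+1,K+2\}$ be even, $x^0=0$ and $\alpha_1=\alpha_2=1/2$. With the standard basis $\mathbf e_j$, define the nonexpansive maps
$$N_1(v)=\sum_{j\text{ odd}}\langle v,\mathbf e_j\rangle\mathbf e_{j+1},$$
$$N_2(v)=\sum_{\substack{j\text{ even}\\j<d}}\langle v,\mathbf e_j\rangle\mathbf e_{j+1}+\big(2-\langle v,\mathbf e_d\rangle\big)\mathbf e_1.$$
Let $A_i$ have graph $\{(\tfrac12(v+N_i(v)),\tfrac12(v-N_i(v))):v\in\mathbb R^d\}$. These operators are maximal monotone.

Put $z_1^*=\sum_{j\text{ odd}}\mathbf e_j$ and $z_2^*=\sum_{j\text{ even}}\mathbf e_j$. Then $N_1(z_1^*)=z_2^*$ and $N_2(z_2^*)=z_1^*$. Assumption 2.1 holds with $x^*=\overline{z^*}$ and $y^*=z^*-x^*$, and $R^2=\|z^*\|^2=d/2$.

Let $\mathcal V_k=\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_k\}$. It is invariant under $N_1$ for even $k$ and under $N_2$ for odd $k$. A local solve with input $w$ and penalty $t$ finds the fixed point of the contraction
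$$v\mapsto\frac{2w-(t-1)N_i(v)}{t+1}.$$
It therefore preserves every invariant subspace of $N_i$ that contains $w$. For each sub-batch, one of $\mathcal V_{k-1}$ and $\mathcal V_k$ is invariant. By induction, all outputs of round $k$ lie in $\mathcal V_k$.

For the returned pair, $v=p+q$ thus satisfies $\langle v_2,\mathbf e_d\rangle=0$. The family $g=p-\bar p+\bar q$ has components
$$g_1=\tfrac12(v_1-N_2(v_2)),\qquad g_2=\tfrac12(v_2-N_1(v_1)).$$
Direct summation gives $\langle g,z^*\rangle=\frac12(\langle v_2,\mathbf e_d\rangle-1)=-\frac12$. Consequently,
$$\operatorname{Res}\ge\|g\|\ge\frac1{2R}=\frac Rd\ge\frac R{K+2}.$$

**(b)** Take $d=1$, $x^0=0$, $A_1(x)=x-1$ and $A_2(x)=x+1$. Consider the two instances with $\alpha_1=(1\pm4\varepsilon)/2$. They have $x^*=\pm4\varepsilon$ and $R=1$.

Every pair satisfies $\bar q=\bar p-x^*$. Hence $\operatorname{Res}\le\varepsilon$ implies $|x-x^*|\le2\varepsilon$, which identifies the instance. One draw has Kullback–Leibler divergence $O(\varepsilon^2)$ between the instances. By Pinsker's inequality, identifying the instance with probability $2/3$ requires $\Omega(\varepsilon^{-2})$ draws. ∎
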